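\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[english]{babel}
\usepackage[a4paper, margin=2cm]{geometry}

\begin{document}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{{\sf P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\fin}{\hfill$\Box$}

\title{Transfer of convergence rates\\ from max-compound to compound Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small

{\bf Abstract:} Maxima and sums are compared in samples whose size is generated by a Cox process. Suppose that two Cox processes yield maxima of continuously distributed marks at uniform distance at most $\delta$, and that the sample is empty with probability at most $\delta$. We prove that the corresponding sums are at uniform distance $O(\delta\log^{10}(1/\delta))$, uniformly over all symmetric distributions of the summands. At least the first power of the logarithm is necessary, and symmetry cannot be omitted. For normal summands we find the exact order of the loss in both directions.

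}

\section{Introduction}

A Cox process with independent marks gives rise to the running sum of the marks (the compound Cox process) and to their running maximum (the max-compound Cox process). Limit theorems for the first of them, with centered marks \cite{BK}, and for the second \cite{KSG} impose one and the same condition on the leading process $\Lambda(t)$: for some function $d(t)\uparrow\infty$,
$$
\Lambda(t)/d(t)\Longrightarrow\Lambda\ \ \ (t\to\infty).\eqno(1)
$$
Korolev, Sokolov and Gorshenin \cite{KSG} estimated the rate of convergence for the maxima and pointed out an analogy with the accompanying laws of summation theory. This suggests a question which we have not met in the literature. {\it If a leading process makes the maxima converge fast, must it make the sums converge equally fast?}

The usual bounds, such as Theorem 8 of \cite{KSG} for maxima or Proposition 2.12 of \cite{Dobler} for sums, are expressed through the distribution function (d.f.) of the intensity or of the sample size. They cannot settle the question, since the maxima may be exponentially closer to each other than these d.f.'s are (Example 1). We therefore pass from maxima to sums directly. Let two Cox processes have values $N,N'$ at some time. Let $M,M'$ be the maxima of marks with a continuous distribution, let $S,S'$ be the sums of marks with a symmetric distribution, and let $\rho$ be the uniform distance. Our main result is that
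$$
\rho(M,M')+\PP(N=0)\le\delta\le\tfrac12\ \ \ \text{implies}\ \ \ \rho(S,S')\le C\delta\log^{10}(1/\delta)\eqno(2)
$$
with an absolute constant $C$. No moment, smoothness or domain of attraction conditions are imposed on the summands.

The hypothesis of (2) immediately shows that the characteristic functions of $S$ and $S'$ differ by at most $\delta$. In general this says nothing about the uniform distance \cite{Dyson}. Arak \cite{Arak} overcame this obstacle for a particular pair of sample sizes. He proved that if a distribution $G$ has a nonnegative characteristic function, then its $n$th convolution power is within $C/n$ of the accompanying compound Poisson law. His method of triangular functions is presented in \cite{AZ, Cek}. The closest predecessor of (2) known to us is the inequality of Zaitsev (\cite{Zaitsev}, Theorem 1.3; see also \cite{GZ}, Theorem 7): for symmetric summands and arbitrary sample sizes,
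$$
\rho(S,S')\le\inf\EE\min\Big\{\frac{C}{\sqrt{N+1}}+\frac{C|N-N'|}{N+1},\,1\Big\},\eqno(3)
$$
where the infimum is over all couplings of $N$ and $N'$. The first fraction may be dropped if the characteristic function is nonnegative. Since $|u^n-u^k|\le2|n-k|/(n+1)$ on $[0,1]$, the quantity $\rho(M,M')+\PP(N=0)$ is at most a constant times the right-hand side of (3). So for Cox processes (2) never loses more than a logarithmic factor to (3), and Example 1 shows that it can be exponentially smaller.

Section 2 contains the main tool, a uniform bound for symmetric compound Poisson measures whose intensity is a {\it complex} number. In Section 3 we deduce (2), its version for limit theorems, and its versions for sample sizes that are not mixed Poisson. In Section 4 we show that the exponent $10$ cannot be replaced by a number less than $1$. For symmetric stable summands we reduce the loss to $\log\log(1/\delta)$ and prove a converse with loss $\log(1/\delta)$. Both of these orders are exact in the normal case.

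Positive absolute constants are denoted by $C$ and $c$ and may change from line to line. The symbol $\Longrightarrow$ stands for weak convergence. For random variables (r.v.'s) we write
$$
\rho(\xi,\xi')=\sup_{x\in\R}|\PP(\xi<x)-\PP(\xi'<x)|,\ \ \ \ \rho_L(\xi,\xi')=\sup_{z\ge0}|\EE e^{-z\xi}-\EE e^{-z\xi'}|,
$$
the latter for $\xi,\xi'\ge0$. The distance $\rho$ is lower semicontinuous under weak convergence.

\smallskip

{\sc Definition 1.} Let $N(t)=N_1(\Lambda(t))$, where $N_1$ is a standard Poisson process and the leading process $\Lambda(t)$ is independent of $N_1$, finite, nondecreasing and right-continuous, with $\Lambda(0)=0$. Let $(X_k)$ and $(Z_k)$ be i.i.d. sequences of marks independent of $N(t)$, with distributions $F$ and $G$. The {\it max-compound} and {\it compound Cox processes} are
$$
M(t)=\max_{1\le k\le N(t)}X_k,\ \ \ \ S(t)=\sum_{k=1}^{N(t)}Z_k.
$$
An empty maximum equals $-\infty$ and an empty sum equals $0$.

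\smallskip

{\it Throughout, $F$ is continuous.} The case $X_k=Z_k$ is allowed. We usually omit $t$, and a prime refers to a second sample size used with the same $F$ and $G$. Any r.v. $\Lambda\ge0$ is the value at $t=1$ of the leading process $\Lambda t$. Since $\PP(M<x)=\EE F(x)^N$, we have
$$
\rho(M,M')=\rho_L(N,N')=\sup_{0\le z\le1}|\EE e^{-z\Lambda(t)}-\EE e^{-z\Lambda'(t)}|.\eqno(4)
$$
The first equality holds for any sample sizes independent of the marks.

For a finite complex measure $V$ on $\R$, let $\widehat V$ be its Fourier transform, $\|V\|$ its total variation, and $|V|_K=\sup_x|V((-\infty,x))|$. Products of measures are convolutions, so that $|UV|_K\le\|U\|\,|V|_K$. The unit mass at $a$ is $E_a$. For a finite nonnegative measure $\nu$ and $\lambda\in\mathbb C$ put
$$
e(\lambda\nu)=e^{-\lambda\|\nu\|}\sum_{k\ge0}\frac{\lambda^k\nu^k}{k!}.
$$
A {\it symmetric measure} will always be finite, nonnegative and invariant under $y\mapsto-y$. If $\nu$ is symmetric and $\Re\lambda\ge0$, the Fourier transform of $e(\lambda\nu)$ has modulus at most $1$.

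\smallskip

{\sc Definition 2.} A {\it progression} of rank $r\ge1$ and size $B\ge1$ is a set of the form $\{\sum_{j=1}^rk_ju_j:\ k_j\in\mathbb Z,\ |k_j|\le B\}$ with $u_1,\ldots,u_r\in\R$.

\smallskip

We use two known results on the concentration function $Q_\nu(\tau)=\sup_xe(\nu)([x,x+\tau])$ of a compound Poisson law.

\smallskip

{\sc Lemma 1} (Le Cam \cite{LeCam}; see \cite{Petrov}, Chapter III). {\it For $\tau>0$,}
$$
Q_\nu(\tau)\le C\Big(\int\min\{1,y^2/\tau^2\}\,\nu(dy)\Big)^{-1/2}.
$$

{\sc Lemma 2} (Arak; see \cite{AZ}, Chapter II, Theorem 3.3, or \cite{GEZ}, Theorem 4). {\it Let $\tau\ge0$ and $\beta=1+|\log Q_\nu(\tau)|$. There is a progression of rank at most $C\beta$ and size $1$ such that the complement of its closed $\tau$-neighborhood has $\nu$-measure at most $C\beta^3$.}

\section{Uniform estimates for symmetric compound Poisson measures with complex intensity}

Our aim is to bound $|e(\lambda\nu)|_K$ for $\Re\lambda>0$ uniformly in symmetric $\nu$. As in Arak's method, we split $\nu$ into a part lying near a progression and a remainder. For real $\lambda$ the remainder contributes a probability measure as a convolution factor, which does no harm. For complex $\lambda$ this factor may have exponentially large variation. We handle it by successive discretizations and the bilinear estimate of Lemma 3, which is in the spirit of Young's inequality \cite{Young}.

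Let $\|V\|_{(2)}$ be the supremum of $(\sum_k|V(I_k)|^2)^{1/2}$ over families of disjoint intervals, possibly degenerate or unbounded. Since $|V(I)|\le2|V|_K$ for every interval $I$,
$$
\|V\|_{(2)}^2\le2|V|_K\|V\|.\eqno(5)
$$

{\sc Lemma 3.} {\it Let $P,D,V$ be finite complex measures. Assume that $|\widehat P|\le1$ and that $PD$ is concentrated on a progression $A$ of rank $r$ and size $B$. Then}
$$
|PDV|_K\le Cr\log(2rB)\,\|D\|_{(2)}\|V\|_{(2)}.
$$

{\sc Proof.} We may assume that $A\ne\{0\}$. Let $j_1<\ldots<j_q$ be all the integers $j$ for which $A-A$ meets $[2^{j-1},2^j)$. Choose an element of $A-A$ in every second one of these intervals. This gives $q'\ge q/2$ positive numbers, each more than twice the preceding one. Their $2^{q'}$ subset sums are distinct and lie in a progression of rank $r$ and size $2q'B$. Hence $2^{q'}\le(4q'B+1)^r$, and
$$
q\le Cr\log(2rB).\eqno(6)
$$

Let $\gamma$ be uniform on $[0,2^{j_q})$. For $1\le k\le q$ let $\Pi_k$ be the partition of $\R$ into the cells $\gamma+2^{j_k}[i,i+1)$, $i\in\mathbb Z$. Let $\Pi_0$ be the partition into points, and let $\Pi_{q+1}=\{\R\}$. These partitions are nested.

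Each cell of $\Pi_{k+1}$ contains at most four cells of $\Pi_k$ that meet $A$. Indeed, for $k<q$, two points of $A$ in the same half of a cell of $\Pi_{k+1}$ are at distance less than $2^{j_{k+1}-1}$. By the definition of $j_k$, their distance is then less than $2^{j_k}$ if $k\ge1$, and is zero if $k=0$. For $k=q$ the diameter of $A$ is less than $2^{j_q}$.

Put $U=PD$. For a uniformly shifted partition into intervals $I$ of length $s>0$,
$$
\EE\sum_I|U(I)|^2=\iint\Big(1-\frac{|y-z|}{s}\Big)_+U(dy)\overline{U}(dz)=\int|\widehat U(u)|^2\,\frac{1-\cos su}{\pi su^2}\,du.
$$
The same identity holds for $D$, and $|\widehat U|\le|\widehat D|$. Therefore
$$
\EE\sum_{I\in\Pi_k}|U(I)|^2\le\|D\|_{(2)}^2,\ \ \ 0\le k\le q,\eqno(7)
$$
where the case $k=0$ follows by letting $s\to0$.

Fix $x$, and let $V_x$ be the image of $V$ under $z\mapsto x-z$. For $I\in\Pi_k$ let $I^+$ be the part of its parent cell in $\Pi_{k+1}$ that lies to the right of $I$. The half-line $(y,\infty)$ is the disjoint union of the sets $I^+$ over the cells $I\ni y$ of $\Pi_0,\ldots,\Pi_q$. Thus
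$$
(UV)((-\infty,x))=\int V_x((y,\infty))\,U(dy)=\sum_{k=0}^q\ \sum_{I\in\Pi_k,\ I\cap A\ne\varnothing}U(I)V_x(I^+).
$$
For fixed $k$ the intervals $I^+$ in this sum can be divided into four families of disjoint intervals, so $\sum|V_x(I^+)|^2\le4\|V\|_{(2)}^2$. Apply the Cauchy--Schwarz inequality, average over $\gamma$, and use (7). We get $|UV|_K\le2(q+1)\|D\|_{(2)}\|V\|_{(2)}$, and (6) completes the proof. \fin

\smallskip

The next step involves only real intensities.

\smallskip

{\sc Lemma 4.} {\it Let $\nu$ be a symmetric measure and $T\ge1$. There exist a probability measure $\Theta$, a symmetric probability measure $W$, a number $0\le m\le CT^3$, and a symmetric measure $\sigma$ of mass at most $e^{CT}$, concentrated on a progression of rank at most $CT$ and size at most $e^{CT}$, such that}
$$
\big|e(\lambda\nu)-\Theta\,e(\lambda(\sigma+mW))\big|_K\le Ce^{-T},\ \ \ 1\le\lambda\le2.
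$$

{\sc Proof.} Put $\varepsilon=e^{-T}$. We may assume that $\nu(\{0\})=0$. If $Q_\nu(0)\ge\varepsilon$, then Lemma 1 with $\tau\to0$ gives $\|\nu\|\le C\varepsilon^{-2}$. Lemma 2 with $\tau=0$ then gives an exact decomposition $\nu=\sigma+mW$, and we take $\Theta=E_0$.

Let $Q_\nu(0)<\varepsilon$. Choose $\tau>0$ with $Q_\nu(\tau)<\varepsilon\le Q_\nu(2\tau)$. Then $Q_\nu(\tau)\ge\varepsilon/2$, and by Lemma 1
$$
\int\min\{1,y^2/\tau^2\}\,\nu(dy)\le C\varepsilon^{-2}.\eqno(8)
$$
Let $\Theta$ be the centered normal law with variance $\tau^2$. For $\lambda\ge1$ we have $Q_{\lambda\nu}(\tau)\le\varepsilon$, so
$$
|e(\lambda\nu)-\Theta e(\lambda\nu)|_K\le\varepsilon\int(1+|y|/\tau)\,\Theta(dy)\le2\varepsilon.\eqno(9)
$$
For another symmetric measure $\nu'$ and $0\le\lambda\le2$, differentiation along the segment from $\nu$ to $\nu'$ gives
$$
|\Theta e(\lambda\nu)-\Theta e(\lambda\nu')|_K\le2\sup_x\Big|\int\Big[\Phi\Big(\frac{x-y}{\tau}\Big)-\Phi\Big(\frac x\tau\Big)\Big](\nu-\nu')(dy)\Big|,\eqno(10)
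$$
where $\Phi$ is the standard normal d.f.

Let $A$ be the progression from Lemma 2. Its closed $\tau$-neighborhood $A_\tau$ is symmetric and contains $[-\tau,\tau]$. Let $mW$ be the restriction of $\nu$ to the complement of $A_\tau$. We modify the restriction to $A_\tau$ in two steps.

First, with $\eta=\tau\varepsilon^2$, replace the part of $\nu$ on $[-\eta,\eta]$ by the multiple of $E_\eta+E_{-\eta}$ with the same second moment. In Taylor's formula for the integrand in (10), the terms of orders $1$, $2$ and $3$ integrate to zero. By (8) the error is at most
$$
C\tau^{-4}\eta^2\int_{|y|\le\eta}y^2\,\nu(dy)\le C\varepsilon^2.
$$
The mass on $A_\tau$ is now at most $\int\min\{1,y^2/\eta^2\}\,\nu(dy)\le C\varepsilon^{-6}$.

Second, by an odd Borel map, move each point of $A_\tau$ by at most $\tau\varepsilon^7$ into the set $A+\{j\tau\varepsilon^7:\ j\in\mathbb Z,\ |j|\le\varepsilon^{-7}\}$. The error in (10) is at most $C\varepsilon^{-6}\varepsilon^7$. The resulting measure $\sigma$ has the required mass and support. Adding these errors to (9) proves the assertion. \fin

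\smallskip

{\sc Lemma 5.} {\it For every symmetric measure $\nu$ and every $T\ge1$ there exist a probability measure $\Theta_T$ and a symmetric measure $\nu_T$ such that}
$$
|e(\lambda\nu)-\Theta_Te(\lambda\nu_T)|_K\le Ce^{-T},\ \ \ 1\le\lambda\le2,\eqno(11)
$$
$$
|e(\lambda\nu_T)|_K\le CT^8,\ \ \ |\lambda|\le3,\ \ \Re\lambda\ge0.\eqno(12)
$$

{\sc Proof.} Take $\Theta_T=\Theta$, $\sigma$, $m$ and $W$ from Lemma 4. For $\ell\ge0$ let $y_1,\ldots,y_{2^\ell}$ be the quantiles of orders $(i-\frac12)2^{-\ell}$ of the image of $W$ under $y\mapsto|y|$. Put
$$
W_\ell=2^{-\ell-1}\sum_i(E_{y_i}+E_{-y_i}).
$$
Then $|W-W_\ell|_K\le2^{-\ell}$. Let $L=\lceil3T\rceil$ and $\nu_T=\sigma+mW_L$. For $1\le\lambda\le2$, replacing $W$ by $W_L$ in Lemma 4 adds an error of at most $2m2^{-L}\le Ce^{-T}$. This proves (11).

Now let $|\lambda|\le3$ and $\Re\lambda\ge0$. For $0\le\ell<L$ and $0\le s\le1$ put
$$
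D_\ell=W_{\ell+1}-W_\ell,\ \ \ \ \sigma_{\ell,s}=\sigma+m(W_\ell+sD_\ell),\ \ \ \ V_{\ell,s}=W_L-W_\ell-sD_\ell.
$$
The measure $\sigma_{\ell,s}$ is symmetric and has mass $w\le e^{CT}$. Both $\sigma_{\ell,s}$ and $D_\ell$ are concentrated on one progression of rank at most $CT+3\cdot2^\ell$ and size at most $e^{CT}$.

Write $e(\lambda\sigma_{\ell,s})=P+P'$, where $P$ consists of the terms of the series with $k\le20w+1$. Then
$$
\|P'\|\le\sum_{k>20w+1}(3ew/k)^k\le1,
$$
and so $|\widehat P|\le2$. For $D=D_\ell$ or $D=E_0$, the measure $PD$ is concentrated on a progression of the same rank and of size at most $e^{CT}$. As $\ell\le3T$, Lemma 3 gives, for any $V$,
$$
|e(\lambda\sigma_{\ell,s})DV|_K\le CT(T+2^\ell)\|D\|_{(2)}\|V\|_{(2)}+\|D\|\,|V|_K.\eqno(13)
$$

The rank grows like $2^\ell$, whereas the bound for $\|D_\ell\|_{(2)}$ decays only like $2^{-\ell/2}$. To gain a second small factor we include a first-order correction and consider
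$$
R_{\ell,s}=e(\lambda\sigma_{\ell,s})(E_0+\lambda mV_{\ell,s}).
$$
We have $R_{\ell,1}=R_{\ell+1,0}$ for $\ell<L-1$, and $R_{L-1,1}=e(\lambda\nu_T)$. On differentiation the linear terms cancel:
$$
\frac{\partial}{\partial s}R_{\ell,s}=\lambda^2m^2e(\lambda\sigma_{\ell,s})D_\ell V_{\ell,s}.
$$
Both $D_\ell$ and $V_{\ell,s}$ have variation at most $2$ and norm $|\cdot|_K$ at most $2^{1-\ell}$. By (5) and (13),
$$
|R_{\ell,1}-R_{\ell,0}|_K\le Cm^2T(T+2^\ell)2^{-\ell}.
$$
The sum of these bounds over $\ell<L$ is at most $Cm^2T^2$. Finally, (13) with $D=V=E_0$ gives $|R_{0,0}|_K\le C(1+m)T^2$. Since $m\le CT^3$, we obtain (12). \fin

\smallskip

{\sc Theorem 1.} {\it For every symmetric measure $\nu$ and every $\lambda$ with $\Re\lambda>0$,}
$$
|e(\lambda\nu)|_K\le C\Big(\frac{|\lambda|}{\Re\lambda}\Big)^8.
$$

{\sc Proof.} Replacing $\nu$ by $|\lambda|\nu$, we see that it suffices to prove the bound for $|\lambda|=1$. Fix $x$. Let $h(\lambda)$ and $h_T(\lambda)$ be the values of $e(\lambda\nu)$ and $\Theta_Te(\lambda\nu_T)$ on $(-\infty,x)$. These are entire functions.

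Let $\Omega=\{|\lambda|<3,\ \Re\lambda>0\}$. Let $\omega(\lambda)$ be the harmonic measure of $[1,2]$ in $\Omega\setminus[1,2]$, extended by $1$ to $[1,2]$. It is continuous and positive in $\Omega$. By Hopf's lemma at $\pm i$, we have $\omega(\lambda)\ge c\Re\lambda$ on the arc $|\lambda|=1$.

By Lemma 5, $|h_{2T}-h_T|$ is at most $CT^8$ in $\Omega$ and at most $Ce^{-T}$ on $[1,2]$. The two-constants theorem gives
$$
|h_{2T}(\lambda)-h_T(\lambda)|\le CT^8e^{-T\omega(\lambda)},\ \ \ \lambda\in\Omega.
$$
So the series $h_1+\sum_{j\ge0}(h_{2^{j+1}}-h_{2^j})$ converges locally uniformly in $\Omega$. By (11) its sum equals $h$ on $[1,2]$, and therefore in all of $\Omega$. Consequently, for $|\lambda|=1$,
$$
|h(\lambda)|\le C+C\sum_{j\ge0}2^{8j}e^{-2^j\omega(\lambda)}\le C\omega(\lambda)^{-8}\le C(\Re\lambda)^{-8}.\eqno\Box
$$

{\sc Remark 1.} For a symmetric distribution $G$ it is known that $|(G-E_0)^ke(aG)|_K\le C(k)a^{-k}$, see \cite{Cek}. Cauchy's formula on the circle $|\lambda-a|=ak/(k+1)$, where $|\lambda|/\Re\lambda\le\sqrt{k+1}$, shows that one can take $C(k)=Ck^4k!$ for all $k\ge1$.

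\section{Transfer theorems for the rate of convergence: from maxima to sums}

We now show that, as a function of the intensity, the d.f. of a symmetric Poisson sum is very nearly a signed mixture of the functions $e^{-\lambda z}$, with a mixing measure of small variation. These functions are the ones that describe Poisson maxima.

\smallskip

{\sc Theorem 2.} {\it Let $Y$ be a symmetric L\'evy process independent of the nonnegative r.v.'s $\Lambda$ and $\Lambda'$. If $\rho_L(\Lambda,\Lambda')\le\delta$ with $0<\delta\le\frac12$, then}
$$
\rho\big(Y(\Lambda),Y(\Lambda')\big)\le C\delta\log^{10}(1/\delta).
$$

{\sc Proof.} The characteristic exponent of $Y$ is a pointwise limit of symmetric compound Poisson exponents. By the lower semicontinuity of $\rho$, we may assume that $Y(\lambda)$ has the law $e(\lambda\nu)$ with $\nu$ symmetric and not concentrated at $0$. By symmetry it is enough to bound $|\EE h(\Lambda)-\EE h(\Lambda')|$, where
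$$
h(\lambda)=e(\lambda\nu)([-x,x]),\ \ \ x>0.
$$
The distance $\rho_L$ is invariant under a common change of scale. So we can rescale $\nu$, $\Lambda$ and $\Lambda'$ to have $\int\min\{1,y^2/x^2\}\,\nu(dy)=1$. For $\lambda>0$ we then have
$$
1-h(\lambda)\le\lambda,\ \ \ \ h(\lambda)\le C\lambda^{-1/2}.
$$
The first bound follows by separating the jumps of modulus greater than $x$ and applying Chebyshev's inequality to the rest. The second follows from Lemma 1.

Put $g(\zeta)=h(e^\zeta)-\exp(-e^\zeta)$, $\zeta=v+i\theta$. The last two bounds and Theorem 1 give
$$
|g(v)|\le Ce^{-|v|/2},\ \ \ \ |g(v+i\theta)|\le C(\pi/2-|\theta|)^{-8}\ \ \ (|\theta|<\pi/2).
$$
Let $0<\eta\le\frac12$ and $\theta_1=(\pi-\eta)/2$. The functions $\exp\{\pm\frac12(\zeta+i\zeta^2/(2\theta_1))\}$ have moduli $\exp\{\pm\frac12v(1-\theta/\theta_1)\}$. Apply the Phragm\'en--Lindel\"of principle to their products with $g$ in the strip $0\le\theta\le\theta_1$, and use $g(\bar\zeta)=\overline{g(\zeta)}$. We obtain
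$$
|g(v+i\theta)|\le C\eta^{-8}e^{-\eta|v|/(2\pi)},\ \ \ |\theta|\le\pi/2-\eta.\eqno(14)
$$

Let $\widetilde g(\xi)=\int g(v)e^{-i\xi v}dv$. By (14) the contour can be shifted, so the transform of $g(\cdot+i\theta)$ is $e^{-\theta\xi}\widetilde g(\xi)$. Taking $\eta=\frac12$ gives
$$
|\widetilde g(\xi)|\le Ce^{-|\xi|}.\eqno(15)
$$
Next take $T=2+\log(1/\delta)$ and $\eta=1/T$. Plancherel's theorem for $g(\zeta)$ and $\zeta g(\zeta)$ on the lines $\theta=\pm(\pi/2-\eta)$ gives
$$
\big\|e^{\pi|\xi|/2}\widetilde g\big\|_{L^2[-2T,2T]}\le CT^{17/2},\ \ \ \ \big\|e^{\pi|\xi|/2}\widetilde g\,'\big\|_{L^2[-2T,2T]}\le CT^{19/2}.\eqno(16)
$$

Fix a smooth function $0\le\chi\le1$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $g_T$ and $p$ by
$$
\widetilde g_T(\xi)=\chi(\xi/T)\widetilde g(\xi),\ \ \ \ \widetilde p(\xi)=-\frac{i\xi}{\Gamma(1-i\xi)}\,\widetilde g_T(\xi).
$$
By (15), $|g-g_T|\le Ce^{-T}$ on $\R$. By Stirling's formula, on $[-2T,2T]$ the function $\xi/\Gamma(1-i\xi)$ is bounded in modulus by $CT^{1/2}e^{\pi|\xi|/2}$, and its derivative by $CTe^{\pi|\xi|/2}$. Hence (16) yields
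$$
\|p\|_{L^1}\le C\big(\|\widetilde p\|_{L^2}+\|\widetilde p\,'\|_{L^2}\big)\le CT^{10}.
$$

For $k(v)=\exp(-e^v)$ the transform of $k'$ is $-\Gamma(1-i\xi)$. Thus $k*p$ and $g_T$ have the same derivative. Both tend to zero at $+\infty$, so they coincide. Returning to $\lambda=e^v$, we have proved that
$$
\Big|h(\lambda)-e^{-\lambda}-\int\exp(-\lambda e^{-s})\,p(s)\,ds\Big|\le Ce^{-T}
$$
for $\lambda>0$, and by continuity for $\lambda=0$. Therefore
$$
|\EE h(\Lambda)-\EE h(\Lambda')|\le(1+\|p\|_{L^1})\delta+Ce^{-T}\le C\delta T^{10}.\eqno\Box
$$

{\sc Corollary 1.} {\it For any two Cox processes, any continuous $F$, any symmetric $G$ and any $\delta>0$, implication $(2)$ holds.}

\smallskip

{\sc Proof.} By (4), the Laplace transforms of $\Lambda(t)$ and $\Lambda'(t)$ differ by at most $\rho(M,M')$ on $[0,1]$. They are nonincreasing, and the first equals $\PP(N=0)$ at $z=1$. So on $[1,\infty)$ both lie between $0$ and $\PP(N=0)+\rho(M,M')$. Hence $\rho_L(\Lambda(t),\Lambda'(t))\le\delta$. Apply Theorem 2 to the process with laws $e(\lambda G)$. \fin

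\smallskip

To express this in terms of limit theorems, fix proper d.f.'s $H$ and $\Psi$ and normalizing functions $a(t)$, $b(t)>0$, $b_1(t)>0$. Put
$$
\Delta_M(t)=\sup_x\big|\PP\big(M(t)<a(t)+b(t)x\big)-H(x)\big|,\ \ \ \ \Delta_S(t)=\sup_x\big|\PP\big(S(t)<b_1(t)x\big)-\Psi(x)\big|.
$$
In the intended application (1) holds with $\Lambda>0$ almost surely, $H$ is a power mixture of an extreme value law as in \cite{KSG}, and $\Psi$ is a scale mixture of a normal or symmetric stable law. Let $\Delta^\circ_M(t)$ and $\Delta^\circ_S(t)$ be the same quantities for the leading process $\Lambda d(t)$. For this process (1) is an identity, so they measure the errors due to the marks alone.

\smallskip

{\sc Corollary 2.} {\it Let $F$ be continuous, $G$ symmetric and $0<\delta\le\frac12$. If $2\Delta_M(t)+\Delta_M^\circ(t)\le\delta$, then}
$$
|\Delta_S(t)-\Delta_S^\circ(t)|\le C\delta\log^{10}(1/\delta).
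$$

{\sc Proof.} Take $\Lambda'(t)=\Lambda d(t)$. Then $\rho(M,M')\le\Delta_M+\Delta_M^\circ$ and $|\Delta_S-\Delta_S^\circ|\le\rho(S,S')$. Letting $x\to-\infty$ shows that $\PP(N=0)\le\Delta_M$. Now use Corollary 1. \fin

\smallskip

In particular, if $\Delta_M(t)$ and both errors due to the marks are $O(t^{-\beta})$ for some $\beta>0$, then $\Delta_S(t)=O(t^{-\beta}\log^{10}t)$, whatever the rate in (1) may be.

Under stronger conditions on $G$ the sample sizes need not be mixed Poisson.

\smallskip

{\sc Corollary 3.} {\it Let $N,N'$ be any nonnegative integer-valued r.v.'s independent of the marks, and let $\rho(M,M')\le\delta$ with $0<\delta\le\frac12$. If $G$ is symmetric and infinitely divisible, then $\rho(S,S')\le C\delta\log^{10}(1/\delta)$. If $G$ only has a nonnegative characteristic function, the same bound holds with the additional term $C\,\EE(N+1)^{-1}$.}

\smallskip

{\sc Proof.} By (4), $\rho_L(N,N')\le\delta$. In the first case apply Theorem 2 to $N$, $N'$ and the L\'evy process for which $Y(1)$ has the law $G$. In the second case apply it to the process with laws $e(\lambda G)$. Arak's inequality $|G^n-e(nG)|_K\le C/n$ \cite{Arak} gives $\rho(S,Y(N))\le C\,\EE(N+1)^{-1}$, and likewise for $N'$. Since $\EE(N+1)^{-1}=\int_0^1\EE u^Ndu$, the two expectations differ by at most $\delta$. \fin

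\smallskip

{\sc Example 1.} Let $n\ge3$. Let $\xi-1$ and $\xi'-1$ have the binomial distribution with parameters $n$ and $\frac12$, conditioned to be even and odd, respectively. Put $\Lambda=a\xi$ and $\Lambda'=a\xi'$ with $a\ge n$. Then
$$
\EE e^{-z\Lambda}-\EE e^{-z\Lambda'}=2^{1-n}e^{-az}(1-e^{-az})^n,\ \ \ \ \PP(N=0)\le2^{-n}.
$$
By Corollary 1, $\rho(S,S')\le Cn^{10}2^{-n}$ for every symmetric $G$.

As $a\to\infty$, we have $N/a\Longrightarrow\xi$ and $N'/a\Longrightarrow\xi'$. These limits take values in disjoint subsets of $\{1,\ldots,n+1\}$, and $\xi$ has an atom of order $n^{-1/2}$. So for large $a$ the right-hand side of (3) is at least $c/n$, while $\rho(\Lambda,\Lambda')$ and $\rho(N,N')$ are at least $c/\sqrt n$. For $G=E_1$ we have $S=N$. Hence symmetry cannot be omitted in (2).

\section{Lower bounds and exact orders of the logarithmic factors}

The logarithm in (2) is needed because a sum of symmetric marks can reveal the probability that the sample consists of exactly one observation. The maxima determine this probability only through a derivative.

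\smallskip

{\sc Theorem 3.} {\it For every $0<\delta\le\frac16$ there exist two Cox processes and a symmetric distribution $G$ such that, at $t=1$,}
$$
\rho(M,M')+\PP(N=0)\le\delta,\ \ \ \ \rho(S,S')\ge c\,\delta\log(1/\delta).
$$

{\sc Proof.} Let $\kappa$ be the distribution on $\mathbb Z$ with characteristic function $(1-4|u|/\pi)_+$ on $[-\pi,\pi]$, that is,
$$
\kappa_j=\frac18\Big(\frac{\sin(\pi j/8)}{\pi j/8}\Big)^2.
$$
Put $\kappa^*_j=\kappa_j\sin(\pi j/2)$. The Fourier transform of $\kappa^*$ vanishes for $|u|\le\pi/4$, so the convolution $\kappa^*\kappa$ is zero.

Let $\PP(J=j,\ \epsilon=\pm1)=\frac12(\kappa_j\pm\kappa_j^*)$, and let $U$ be uniform on $(0,1)$ and independent of $(J,\epsilon)$. The pairs $(J,\epsilon)$ and $(-J,-\epsilon)$ have the same law. Hence the law $G_b$ of $J+\epsilon b^{1+U}$, $0<b<1$, is symmetric.

Take $k\ge1$ independent copies of $(J,\epsilon,U)$. As $b\to0$, almost surely the sum $\sum_i\epsilon_ib^{1+U_i}$ tends to zero and eventually has the sign of the term with the least $U_i$. Therefore
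$$
G_b^k\big((1,\tfrac32)\big)-G_b^k\big((\tfrac12,1)\big)\to\EE\,\epsilon_1{\bf 1}(J_1+\ldots+J_k=1)=(\kappa^*\kappa^{k-1})_1.
$$
This limit is $\kappa_1$ for $k=1$ and zero for $k\ge2$. For $k=0$ the left-hand side is zero. By dominated convergence, for any given $N,N'$ and small enough $b$, the sums with marks $G_b$ satisfy
$$
\rho(S,S')\ge\tfrac15\kappa_1|\PP(N=1)-\PP(N'=1)|.\eqno(17)
$$

Let $n$ be the largest odd integer with $6^n\le1/\delta$, let $\mathcal T_n$ be the Chebyshev polynomial, and put
$$
q(u)=u(1-u)\mathcal T_n(2u-1)=\sum_{k=1}^{n+2}q_ku^k.
$$
The coefficients of $\mathcal T_n(2u-1)$ alternate in sign, so $\sum|q_k|\le2\mathcal T_n(3)\le2\cdot6^n$. The measure $\mu=\delta\sum q_kE_{k\log2}$ has total mass zero and $\|\mu\|\le2$. It is therefore the difference of the laws of two positive r.v.'s $\Lambda$ and $\Lambda'$. Its Laplace transform is $\delta q(2^{-z})$. Thus $\rho_L(\Lambda,\Lambda')\le\delta/4$, whereas
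$$
|\PP(N=1)-\PP(N'=1)|=\Big|\int\lambda e^{-\lambda}\mu(d\lambda)\Big|=\frac{\delta\log2}{2}\,|q'(\tfrac12)|=\frac{\delta n\log2}{4}.
$$
By (17), $\rho(S,S')\ge c\,\delta\log(1/\delta)$.

Finally, replace $\Lambda$, $\Lambda'$, $G_b$ by $a\Lambda$, $a\Lambda'$, $G=a^{-1}G_b+(1-a^{-1})E_0$. This changes neither $\rho_L$ nor the laws of the sums, and $\PP(N=0)\le\delta/2$ for large $a$. \fin

\smallskip

For stable marks the loss is smaller, and the transfer can be reversed.

\smallskip

{\sc Theorem 4.} {\it Let $G$ be a nondegenerate symmetric stable law, let $N,N'$ be any sample sizes independent of the marks, and let $0<\delta\le10^{-2}$.

{\rm (i)} If $\rho(M,M')\le\delta$, then $\rho(S,S')\le C\delta\log\log(1/\delta)$.

{\rm (ii)} If $\rho(S,S')\le\delta$, then $\rho(M,M')\le C\delta\log(1/\delta)$.

{\rm (iii)} If $G$ is normal, then for all sufficiently small $\delta$ each of these bounds is attained, up to a constant factor, by a pair of mixed Poisson sample sizes.}

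\smallskip

{\sc Proof.} After scaling, $S$ has the law of $Y(N)$, where $Y$ is a L\'evy process independent of $N$ with $\EE e^{iuY(\lambda)}=e^{-\lambda|u|^\alpha}$, $0<\alpha\le2$. For a signed measure $\mu$ on $[0,\infty)$ and $u,x>0$ put
$$
f(u)=\int e^{-\lambda u^\alpha}\mu(d\lambda),\ \ \ \ K(x)=\int\PP(|Y(\lambda)|\le x)\,\mu(d\lambda).
$$
With the convention $K(0-)=0$,
$$
K(x)=\frac2\pi\int_0^\infty f(u)\frac{\sin ux}{u}\,du,\ \ \ \ f(u)=\int_{[0,\infty)}\cos ux\,dK(x).\eqno(18)
$$
For (i) and (ii) let $\mu$ be the difference of the laws of $N$ and $N'$. Then $\sup|f|=\rho(M,M')$ and $\sup|K|=2\rho(S,S')$.

Both $f$ and $K$ extend analytically to the sector $|\arg|<\pi/8$ and are bounded there by $C$. For $f$ this is clear. For $K$, write $\PP(|Y(\lambda)|\le x)=h(\lambda x^{-\alpha})$ with $h(\lambda)=\PP(|Y(\lambda)|\le1)$. By compound Poisson approximation, Theorem 1 and Vitali's theorem, $h$ is analytic and bounded by $C$ for $|\arg\lambda|<\pi/4$.

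Put $T=\log(1/\delta)$. Suppose that a function $\varphi$ is analytic and bounded by $C$ in the sector $|\arg|<\pi/8$, and is bounded by $2\delta$ on $(0,\infty)$. By the three lines theorem it is bounded by $C\delta$ for $|\arg|\le c/T$. Cauchy's formula then gives
$$
|\varphi^{(j)}(x)|\le C\delta(T/x)^j,\ \ \ x>0,\ \ j=1,2.\eqno(19)
$$

(i) Split the first integral in (18) at $u=T/x$. The part over $(0,T/x)$ is at most $\delta(1+\log T)$ in modulus. By integration by parts and (19), the rest is at most
$$
\frac{\delta}{T}+\frac1x\int_{T/x}^\infty\Big(\frac{|f'(u)|}{u}+\frac{|f(u)|}{u^2}\Big)du\le C\delta.
$$

(ii) Split the second integral in (18) at $x=T/u$. Integration by parts bounds the part over $[0,T/u]$ by $2\delta(1+T)$. In the other part write $dK=K'dx$ and integrate the cosine. By (19) this part is at most
$$
\frac{|K'(T/u)|}{u}+\frac1u\int_{T/u}^\infty|K''(x)|\,dx\le C\delta T.
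$$

(iii) Let $\alpha=2$. For every large $n$ we shall construct two signed measures $\mu$ on $(0,\infty)$, each with total mass zero and $\|\mu\|\le e^{Cn}$, which satisfy, respectively,
$$
\text{(a)}\ \ \sup|f|\le C,\ \ K(1)\ge c\log n;\qquad\qquad\text{(b)}\ \ \sup|K|\le C,\ \ f(1)\ge cn.
$$
This is sufficient. Take $n$ to be the integer part of a small multiple of $\log(1/\delta)$. Then $c\delta\mu$ is the difference of the laws of two positive r.v.'s $\Lambda,\Lambda'$. Use the intensities $a\Lambda,a\Lambda'$ and let $a\to\infty$. By (4), $\rho(M,M')\to\rho_L(\Lambda,\Lambda')$. Moreover, $S/\sqrt a\Longrightarrow Y(\Lambda)$ and $S'/\sqrt a\Longrightarrow Y(\Lambda')$. The limit d.f.'s are continuous, so $\rho(S,S')\to\rho(Y(\Lambda),Y(\Lambda'))$.

We use Jackson's theorem: a function on $[0,1]$ with Lipschitz constant $l$ is uniformly within $Cl/n$ of a polynomial of degree at most $n$. Also, the absolute values of the coefficients of such a polynomial $q$ sum to at most $e^{Cn}\max_{[0,1]}|q|$, as one sees by expanding $q(y)$ in the polynomials $\mathcal T_k(2y-1)$.

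For (a) put $R=\lfloor n^{1/5}\rfloor$, $y=e^{-u^2/R^2}$ and $\varphi(u)=\sin u\cdot{\bf 1}(\pi\le u\le\pi R)$. As a function of $y$, the ratio $\varphi/(y(1-y))$ is bounded by $CR^2$ and has Lipschitz constant at most $CR^4$. For large $n$ it is within $1$ of a polynomial $q$ of degree at most $n$. The function $f(u)=y(1-y)q(y)$ corresponds to a measure $\mu$ on the points $k/R^2$, $1\le k\le n+2$, with total mass zero and $\|\mu\|\le e^{Cn}$. Since $|f-\varphi|\le y(1-y)$, we have $|f|\le2$ and
$$
\frac\pi2K(1)\ge\int_\pi^{\pi R}\frac{\sin^2u}{u}\,du-\int_0^\infty y(1-y)\frac{du}{u}\ge c\log R-C.
$$

For (b) put $R=\lfloor c_0n\rfloor$, $y=e^{-x^2/R^2}$ and $\varphi(x)=\sin x\cdot{\bf 1}(\pi R\le x\le2\pi R)$. As a function of $y$, the ratio $R\varphi/(xy)$ is bounded by $C$ and has Lipschitz constant at most $CR$. For a small absolute $c_0$ it is within $1$ of a polynomial $q$ of degree at most $n$. The function $K_0(x)=(x/R)yq(y)$ satisfies $|K_0-\varphi|\le xy/R$. Hence
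$$
|K_0|\le2,\ \ \ \ \int_0^\infty K_0(x)\sin x\,dx\ge\frac{\pi R}{2}-\frac R2\ge R.
$$
At $\lambda=R^2/(4k)$ we have
$$
\frac{\partial}{\partial\log\lambda}\,\PP(|Y(\lambda)|\le x)=-\sqrt{k/\pi}\;\frac xR\,y^k.
$$
So $K_0$ is a linear combination of these derivatives, $1\le k\le n+1$, with coefficients whose absolute values sum to at most $e^{C_1n}$. Since $e^{-\lambda}=1-\int_0^\infty\PP(|Y(\lambda)|>x)\sin x\,dx$, the same combination of the derivatives of $e^{-\lambda}$ equals $\int_0^\infty K_0(x)\sin x\,dx$.

Replace each derivative by a difference quotient in $\log\lambda$ with step $e^{-C_1n}$. This defines a measure $\mu$ of total mass zero with $\|\mu\|\le2e^{2C_1n}$. The second derivatives in $\log\lambda$ of $e^{-\lambda}$ and of $\PP(|Y(\lambda)|\le x)$ are bounded uniformly in $\lambda$ and $x$. Therefore $|K-K_0|\le C$ and $f(1)\ge R-C$, which gives (b). \fin

\smallskip

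{\sc Remark 2.} By Corollary 1 and Theorem 3, the infimum of the admissible powers of the logarithm in (2) lies between $1$ and $10$. We have not determined it. Six of the ten powers come from the square of the mass bound in Lemma 2.

\end{document}
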